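# Saddle Points as Traps for Resilient Two-Time-Scale Local SGD: An Exact Threshold and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-time-scale local stochastic gradient descent (SGD) with the comparative elimination filter converges at the rate $\mathcal O(1/k)$ under Byzantine attack when the honest cost satisfies the Polyak–Łojasiewicz condition. We ask where it converges when the cost has saddle points. Without faults, gradient noise drives SGD away from strict saddles almost surely. We show that one Byzantine agent can defeat this mechanism. If the two time scales are polynomially separated, every critical point becomes a possible limit. For step sizes of order $1/k$ and identical honest costs, we find the exact threshold at which a nondegenerate saddle becomes one. The threshold involves the smallest *positive* eigenvalue of the Hessian and none of the negative ones. For slightly heterogeneous costs, every filter in a broad class fails in the same way. Finally, we show that $\mathcal O(\log k)$ random perturbations by the server restore almost sure avoidance of all strict saddles and preserve the rate $\mathcal O(1/k)$.

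## I. Introduction

Consider a server connected to $N$ agents, of which $f\ge1$ are Byzantine. The other $h=N-f$ agents form the honest set $\mathcal H$. They hold costs $q^i:\mathbb R^d\to\mathbb R$ and wish to minimize
$$q(x)=\frac1h\sum_{i\in\mathcal H}q^i(x).$$
Exact minimization requires $2f$-redundancy: every $N-2f$ honest costs must have the same joint minimizers as $q$ [2].

Under this condition, Dutta and Doan [1] obtained exact convergence from stochastic gradients. Their agents average gradient samples with a step size $\alpha_k$ and take $\mathcal T$ local steps of size $\beta_k$. The server then applies the comparative elimination (CE) filter of [3]. With both step sizes of order $1/k$, the error is $\mathcal O(1/k)$ under strong convexity or the Polyak–Łojasiewicz (PŁ) condition.

Both conditions make every critical point a minimizer. A general non-convex cost also has *strict saddles*, that is, critical points where the Hessian has a negative eigenvalue. Fault-free SGD almost surely does not converge to them [4]–[6]. This leads to the following question.

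**Saddle avoidance problem:** Can Byzantine agents make the method of [1] converge exactly to a strict saddle? If so, can this be prevented without losing the rate $\mathcal O(1/k)$?

**Definition 1.** Let $\bar x_k$ be the server's iterate. A critical point $x^\dagger$ is a *trap* if, from every initial state, some attack gives $\mathbb P(\bar x_k\to x^\dagger)>0$. It is *avoided* if this probability is zero for every initial state and every attack.

**Main contribution.** We consider $\alpha_k=C_\alpha k^{-a}$ and $\beta_k=C_\beta k^{-b}$ with $0<a\le b\le1$. For Gaussian gradient noise, our results are as follows.

1. If $a<b$, every critical point is a trap. If $a=b<1$, every nondegenerate strict saddle is avoided. For the choice $a=b=1$ of [1] and identical honest costs, a nondegenerate strict saddle with smallest positive eigenvalue $\lambda_+$ is a trap if
$$\frac{N-3f}{N-f}\,\lambda_+<\lambda_c:=\frac1{2\mathcal TC_\beta}\Big(1-\frac1{2\mathcal TC_\alpha}\Big),\tag{1}$$
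and is avoided if the reverse strict inequality holds (Theorem 1).
2. With arbitrarily little heterogeneity, one agent can create a trap for every scale-equivariant filter satisfying two mild continuity conditions (Theorem 2).
3. A modification that stores two scalars at the server avoids all strict saddles, including degenerate ones, and retains the rate $\mathcal O(1/k)$ (Theorem 3).

### A. Related work

Almost sure avoidance of traps goes back to Pemantle [4] and Brandière and Duflo [5]. It has been extended to saddle manifolds [6] and to momentum methods [7], [8]. These results concern unbiased noise or rapidly vanishing, typically square-summable, bias. Byzantine agents can sustain a bias of order $\|\nabla q(\bar x_k)\|+\sqrt{\alpha_k}$, which is not square-summable.

Gradient averaging was developed as a Byzantine defense in [9], [10]. Tight error bounds under heterogeneity appear in [11], [12], and [13] treats filters as inexact gradient oracles. The guarantees of this line of work do not distinguish saddles from local minima.

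The closest work is that of Yin et al. [14], who introduced saddle point attacks for a gradient error of fixed size and countered them with random perturbations. Further defenses are given in [15], [16]. These methods find approximate second-order stationary points over a finite horizon. In our setting the attacker's influence vanishes as the method converges, and the issue is whether it vanishes fast enough. We know of no earlier answer, nor of a Byzantine-resilient method shown to combine almost sure avoidance with the rate $\mathcal O(1/k)$.

We borrow several ideas. Hiding an attack inside the honest noise is due to [18], and perturbing when progress is small follows [14], [17]. Theorem 2 uses a hybrid argument like the one for consensus in [19]. Our indefinite Lyapunov functions follow Chetaev's instability method and the dissipation inequalities of robust control (see [20]).

## II. Two-Time-Scale Local SGD and a Perturbed Variant

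Write $\gamma_k=\mathcal T\beta_k$. Algorithm 1 is the method of [1], with each message expressed as a rescaled displacement.

> **Algorithm 1.** Fix $\bar x_{k_0}$ and $y^i_{k_0,0}$. For $k\ge k_0$:
>
> 1. Each honest agent sets $x^i_{k,0}=\bar x_k$ and, for $t=0,\dots,\mathcal T-1$, computes
> $$x^i_{k,t+1}=x^i_{k,t}-\beta_ky^i_{k,t},\qquad y^i_{k,t+1}=(1-\alpha_k)y^i_{k,t}+\alpha_k\big(\nabla q^i(x^i_{k,t})+\xi^i_{k,t}\big).$$
> It keeps $y^i_{k+1,0}=y^i_{k,\mathcal T}$ and sends $m^i_k=(\bar x_k-x^i_{k,\mathcal T})/\gamma_k=\mathcal T^{-1}\sum_{t<\mathcal T}y^i_{k,t}$.
> 2. The server computes the mean $v_k$ of the $h$ shortest messages, breaking ties by index. It sets $\bar x_{k+1}=\bar x_k-\gamma_kv_k$.

Here $\xi^i_{k,t}$ is the sampling error. Byzantine messages may depend on everything generated so far, including the current honest messages, but not on future randomness.

The variant below tracks a discounted path length $A_k$ and perturbs the iterate whenever $A_k$ reaches a new dyadic level. The constant $L$ is the Lipschitz constant of the gradients.

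> **Algorithm 2.** Fix $\kappa>0$, $A_{k_0}=1$ and $\tau=1/2$. After Step 2 of each round:
>
> 3. Set $A_{k+1}=(1-L\gamma_k)A_k+\gamma_k(\|v_k\|+L\sqrt{\alpha_k})$.
> 4. If $A_{k+1}\le\tau$, draw $\zeta\sim\mathcal N(0,I/d)$ and put $J=\kappa\tau\zeta$. Add $J$ to $\bar x_{k+1}$, add $\|J\|$ to $A_{k+1}$, and halve $\tau$.

## III. Technical Assumptions and Preliminaries

**Assumption 1.** Conditionally on the past, $\xi_{k,t}=(\xi^i_{k,t})_{i\in\mathcal H}$ has mean zero and second moment at most $\sigma^2$.

We call the noise *exciting* if, in addition, its conditional fourth moments are bounded and its conditional covariance is at least $\sigma_0^2I$ for some $\sigma_0>0$. We call it *Gaussian* if its conditional law is $\mathcal N(0,\sigma_0^2I)$.

**Assumption 2.** Each honest $q^i$ is $C^2$ with $L$-Lipschitz gradient. For some $B\ge1$,
$$\|\nabla q^i(x)\|\le B\|\nabla q(x)\|\quad\text{for all }x\text{ and }i\in\mathcal H,\qquad\delta:=\frac{2fB}{N-f}<1.$$

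The hypotheses of [1] give these inequalities with $B=L/\mu$ and $\delta\le2/3$, where $\mu$ is the PŁ constant. For identical costs we take $B=1$, and the condition reads $N>3f$.

Put $\bar\delta=1-\delta$. We require
$$10^3B^2L\gamma_k/\bar\delta\le\alpha_k\le1,\qquad C_\alpha\ge2\ \text{ if }a=1.\tag{2}$$
The step sizes of [1, Theorem 2] satisfy (2). Assumptions 1 and 2 and condition (2) hold throughout, unless stated otherwise.

In all proofs we take $L=1$, by dividing the costs by $L$ and multiplying $\beta_k$ by $L$. The letters $c,C$ denote positive deterministic constants that may change from line to line. The history before round $k$ is $\mathcal P_k$.

Given a starting round $l$, by default $k_0$, we split $y^i_{k,t}=z^i_{k,t}+n^i_{k,t}$, where
$$n^i_{l,0}=0,\qquad n^i_{k,t+1}=(1-\alpha_k)n^i_{k,t}+\alpha_k\xi^i_{k,t},\qquad n^i_{k+1,0}=n^i_{k,\mathcal T}.$$
With maxima over $i\in\mathcal H$ and $t<\mathcal T$, define
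$$g_k=\nabla q(\bar x_k),\quad D_k=\max\|z^i_{k,0}-\nabla q^i(\bar x_k)\|,\quad\nu_k=\max\|n^i_{k,t}\|,\quad Y_k=\max\|y^i_{k,t}\|,$$
$$R_k^2=\|g_k\|^2+D_k^2+\nu_k^2,\qquad V_k=q(\bar x_k)+\frac{D_k^2}{4B^2},\qquad\bar\alpha_k=1-(1-\alpha_k)^{\mathcal T}.$$

For $C\ge2\sigma^2$, a local step turns a bound $C\alpha_k$ on the second moment of $n$ into $C\alpha_k(1-\alpha_k/2)$. This is at most $C\alpha_{k+1}$ for large $k$. Hence, uniformly in $l$,
$$\mathbb E[\nu_k^2\mid\mathcal P_l]\le C\alpha_k.\tag{3}$$
Since $\|x^i_{k,t}-\bar x_k\|\le\gamma_kY_k$, we also have, for $t\le\mathcal T$,
$$\big\|z^i_{k,t}-\nabla q^i(\bar x_k)-(1-\alpha_k)^t\big(z^i_{k,0}-\nabla q^i(\bar x_k)\big)\big\|\le\bar\alpha_k\gamma_kY_k.\tag{4}$$

All lemmas are proved in the Appendix.

**Lemma 1.** Let $c_0=\bar\delta/10$. On every sample path, Steps 1 and 2 satisfy
$$\|v_k\|\le Y_k\le2(B\|g_k\|+D_k+\nu_k)\le4BR_k,\tag{5}$$
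$$\|v_k-g_k\|\le(1-\bar\delta/2)\|g_k\|+3(D_k+\nu_k),\tag{6}$$
$$D_{k+1}\le(1-\alpha_k)D_k+2\gamma_kY_k,\tag{7}$$
$$V_{k+1}\le V_k-c_0\gamma_kR_k^2+C\gamma_k\nu_k^2.\tag{8}$$

The next lemma identifies states from which no attack can prevent escape.

**Lemma 2.** Let $x^\dagger$ be a strict saddle. There are an open ball $U$ centered at $x^\dagger$, a unit vector $e$ and constants $\epsilon,M,c>0$ with the following property. Suppose that at a large round $l$,
$$\|\nabla q(x')\|+\|\bar x_l-x'-\Lambda e\|+\max_i\|y^i_{l,0}\|\le\epsilon\Lambda\tag{9}$$
for some $x'\in U$ and $\Lambda\ge M\sqrt{\alpha_l}$. Then, with conditional probability at least $3/4$,
$$\|g_k\|\ge c\Lambda\exp\Big(c\sum_{j=l}^{k-1}\gamma_j\Big)$$
for as long as the iterates remain in $U$ and no further perturbation is applied.

**Lemma 3.** Let the noise be Gaussian, and let the faulty agents copy one honest message. At any round $l\ge k_0+2$ of Algorithm 1, the state $(\bar x_l,(y^i_{l,0})_i)$ lies in any given nonempty open set with positive probability. This remains true for any filter whose output tends to $w$ when all its inputs tend to $w$.

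## IV. Main Results

### A. Traps of the CE filter

Two lemmas describe the competition between the attack and the noise. The first shows that convergence to a saddle must be slower than the decay of the noise.

**Lemma 4.** Let $a=b$, let the noise be exciting, and let $x^\dagger$ be a strict saddle. For Algorithm 1 under any attack, $R_k^2/\gamma_k\to\infty$ almost surely on $\{\bar x_k\to x^\dagger\}$.

The second shows that an attacker who can both slow the approach and steer sideways succeeds. When $a=b=1$, we write
$$r=C_\alpha/C_\beta,\qquad\vartheta_*=1/(2\mathcal TC_\beta).$$
Then $\lambda_c=\vartheta_*(1-\vartheta_*/r)$, $r\ge4\vartheta_*$ and $\bar\alpha_k/\gamma_k\to r$.

**Lemma 5.** Let $a=b=1$, let the noise be Gaussian, and let the filter be as in Lemma 3. Let $x^\dagger$ be critical and $H^i=\nabla^2q^i(x^\dagger)$, with $d\ge2$. Suppose that a unit vector $e$ and constants $\epsilon_0>0$ and $\lambda'<\lambda_c$ have the following property. Whenever $\hat s>0$, the honest messages satisfy $\|m^i-\hat sH^ie\|\le\epsilon_0\hat s$, and $u\perp e$ is a unit vector, the faulty agents can force an output $v$ with
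$$\epsilon_0\hat s\le e^Tv\le\lambda'\hat s,\qquad u^Tv\ge\epsilon_0\hat s,\qquad\|v\|\le\hat s/\epsilon_0.\tag{10}$$
Then $x^\dagger$ is a trap. Neither $\delta<1$ nor the first inequality of (2) is needed.

**Theorem 1.** Consider Algorithm 1 with Gaussian noise.

1. If $a<b$, every critical point of $q$ is a trap.
2. If $a=b<1$, every strict saddle with invertible Hessian is avoided.
3. Let $a=b=1$ and let the honest costs be identical. Let $x^\dagger$ be a strict saddle with invertible Hessian $H$, and let $\lambda_+$ be the smallest positive eigenvalue of $H$, or $\infty$ if there is none. Then $x^\dagger$ is a trap if (1) holds, and is avoided if the reverse strict inequality holds.

The avoidance statements hold for all exciting noise.

*Remark.* The negative curvature and the noise level do not appear in (1), and the threshold does not vanish as $f/N\to0$. For example, take $N=50$, $f=10$ and the choice $\mathcal TC_\beta=12/\mu$ of [1], with $C_\alpha$ large. The threshold for $\lambda_+$ is then about $\mu/12$. Trapping need not be rare: the proof of Lemma 5 gives a fixed open set of initial states from which its probability tends to one as $k_0\to\infty$.

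*Proof.* We may assume that $x^\dagger=0$ and $q(0)=0$.

**Part 1.** Fix a small $\epsilon>0$ and a large $l$, and start the splitting at $l$. By Lemma 3, we may condition on $\|\bar x_l\|+D_l\le\frac\epsilon2\sqrt{\alpha_l}$.

Divide the later rounds into blocks. A block starting at $k$ has length $\ell=\lceil k^{(a+b)/2}\rceil=o(k)$, and $\Gamma$ denotes the sum of $\gamma_j$ over it. Both $\ell\alpha_k$ and $1/\Gamma$ are of order $k^{(b-a)/2}$.

At the start of a block, choose a signed coordinate vector $e$ with $e^T\bar x_k\ge\|\bar x_k\|/\sqrt d$. In each round, let $m$ be the longest honest message. If $e^Tm<0$, one faulty agent sends $m-(e^Tm)e$, which replaces $m$ in the filter. All other faulty messages are long enough to be discarded. Writing $t_-=\max(-t,0)$, we obtain
$$v_j=\frac1h\sum_{i\in\mathcal H}m^i_j+\phi_je,\qquad\phi_j\ge\frac1h\min_i(e^Tm^i_j)_-.\tag{11}$$

We claim that the following holds with probability tending to one as $l\to\infty$. For all $j\ge l$, we have $\|\xi_{j,t}\|\le\log j$ and $\nu_j\le\sqrt{\alpha_j}\log j$. For every block and every signed coordinate vector $e$,
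$$\Big\|\sum_j\frac{\gamma_j}h\sum_in^i_{j,0}\Big\|\le\epsilon\Gamma\sqrt{\alpha_k},\qquad\sum_j\frac{\gamma_j}h\min_i(e^Tn^i_{j,0})_-\ge c_1\Gamma\sqrt{\alpha_k},\tag{12}$$
where $c_1>0$ does not depend on $\epsilon$.

The first two bounds follow from Gaussian tails. For (12), the coordinates of the $n^i_{j,0}$ are independent centered Gaussian processes. Their variances are at least $c\alpha_k$ in the second half of a block, so the second sum has mean at least $2c_1\Gamma\sqrt{\alpha_k}$ for a suitable $c_1$. Their covariances are at most $C\alpha_k(1-\alpha_k/2)^{|j-j'|}$, so the covariance matrix over a block has bounded norm. Both sums are $C\gamma_k\sqrt\ell$-Lipschitz in these variables. Gaussian concentration therefore bounds the failure probability by $Ce^{-c\ell\alpha_k}$, which is summable. This proves the claim.

On this event we show by induction that $\|\bar x_j\|,D_j\le\epsilon\sqrt{\alpha_j}$ in every round, and that $\|\bar x_k\|\le\frac\epsilon2\sqrt{\alpha_k}$ at the start of every block. These bounds give $Y_j\le C\sqrt{\alpha_j}\log j$. Since $\gamma_j\log j=o(\alpha_j)$, (7) propagates the bound on $D_j$. The movement within a block is at most $C\Gamma\sqrt{\alpha_k}\log k=o(\sqrt{\alpha_k})$. It thus remains to treat the end of a block with $\|\bar x_k\|\ge\frac\epsilon4\sqrt{\alpha_k}$.

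By (4) and $\nabla q^i(0)=0$, we have $\|m^i_j-n^i_{j,0}\|\le3\epsilon\sqrt{\alpha_j}$. By (11) and (12), the displacement $\Delta$ over the block is within $4\epsilon\Gamma\sqrt{\alpha_k}$ of $-\phi e$, where $\phi\ge(c_1-3\epsilon)\Gamma\sqrt{\alpha_k}$. For small $\epsilon$ and large $l$, this gives
$$\|\bar x_k+\Delta\|\le\|\bar x_k\|+\frac{\bar x_k^T\Delta+\|\Delta\|^2/2}{\|\bar x_k\|}\le\|\bar x_k\|-\frac{c_1}{2\sqrt d}\Gamma\sqrt{\alpha_k}.$$
The barrier $\frac\epsilon2\sqrt{\alpha_k}$ falls by at most $\epsilon\sqrt{\alpha_k}\,\ell/k\le C\epsilon\Gamma\sqrt{\alpha_k}$, which is smaller. The induction closes, and $\bar x_k\to0$.

**Part 2.** Work on $\{\bar x_k\to0\}$. Invertibility of the Hessian gives $|V_k|\le CR_k^2$ eventually. For an integer $n$, put $\omega_k=\gamma_k^{-1}\min(1,n^2/k^2)$. Uniformly in $n$,
$$|\omega_k-\omega_{k-1}|\le C\omega_k/k=o(\gamma_k)\,\omega_k.$$
Multiply (8) by $\omega_k$ and sum, using $\liminf_k\omega_kV_{k+1}\ge0$. This gives
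$$\sum_{k\le n}R_k^2\le C'+C\sum_k\min(1,n^2/k^2)\,\nu_k^2,\tag{13}$$
where $C'$ is a finite random variable that does not depend on $n$.

Let $t_n=\sum_{k\le n}\gamma_k$. By (3), the last sum in (13) has expectation $\mathcal O(t_n)$. By Fatou's lemma, its ratio to $t_n$ has a finite lower limit almost surely. By Lemma 4, the left side divided by $t_n$ tends to infinity. Hence $\mathbb P(\bar x_k\to0)=0$.

**Part 3, trapping.** Here $\bar\delta=(N-3f)/(N-f)$. Let $e$ be a unit eigenvector for $\lambda_+$. In the situation of Lemma 5, every faulty agent sends
$$\lambda_+\hat s\big(-(1-2\epsilon_1)e+\epsilon_1u\big).$$
If $\epsilon_0<\epsilon_1\lambda_+$, these messages are shorter than all honest ones and are kept. The output is then within $\epsilon_0\hat s$ of
$$\lambda_+\hat s\Big[\Big(\bar\delta+\frac{2f\epsilon_1}h\Big)e+\frac{f\epsilon_1}hu\Big].$$
Under (1), choosing first $\epsilon_1$ and then $\epsilon_0$ small gives (10).

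**Part 3, avoidance.** Suppose that $\bar\delta\lambda_+>\lambda_c$, and work on $\{\bar x_k\to0\}$. Define
$$z_{k_0}=0,\qquad z_{k+1}=(1-\bar\alpha_k)z_k+\bar\alpha_kg_k,\qquad\Sigma_k=\max_i\|z^i_{k,0}-z_k\|.$$
Put $X_k=(\bar x_k,z_k)$, $w_k=v_k-z_k$ and $\hat R_k^2=\|X_k\|^2+\Sigma_k^2+\nu_k^2$. Then $X_k\to0$ and $R_k\le C\hat R_k$. By (4), (5) and the filter bound (21) in the Appendix,
$$\begin{aligned}X_{k+1}&=X_k+\gamma_k\big(-z_k-w_k,\ r(H\bar x_k-z_k)\big)+o(\gamma_k\hat R_k),\\\|w_k\|&\le\delta\|z_k\|+C(\Sigma_k+\nu_k)+o(\hat R_k),\\\Sigma_{k+1}^2&\le(1-\bar\alpha_k)\Sigma_k^2+o(\gamma_k\hat R_k^2).\end{aligned}\tag{14}$$

We construct a quadratic form for the limiting system. Along an eigenvector of $H$ with eigenvalue $\lambda$, that system is $\dot x=-z-w$, $\dot z=r(\lambda x-z)$. For $\vartheta\in[0,\vartheta_*]$, set
$$p=r\lambda x-(r-\vartheta)z,\qquad\rho=r-2\vartheta,\qquad K=r\lambda-\vartheta(r-\vartheta).$$
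Then $\dot z+\vartheta z=p$ and $(\dot p+\vartheta p)+\rho p+Kz=-r\lambda w$. Squaring the second identity yields
$$\Big(\frac d{dt}+2\vartheta\Big)(\rho p^2+\rho Kz^2+2Kzp)=r^2\lambda^2w^2-K^2z^2-(\rho^2-2K)p^2-(\dot p+\vartheta p)^2.$$
We have $\rho^2-2K\ge r^2/2-2r>0$ by (2). Moreover,
$$\frac K{r\lambda}\ge\delta':=1-\frac{\lambda_c}{\lambda_+}>\delta.$$
Divide the identity by $r^2\lambda^2$ and sum over an orthonormal eigenbasis. This gives a quadratic form $\Phi_\vartheta$, smooth in $\vartheta$, with
$$\dot\Phi_\vartheta+2\vartheta\Phi_\vartheta\le\|w\|^2-\delta'^2\|z\|^2-c\|p\|^2.$$

Since $H$ is invertible, $\|(z,p)\|$ is equivalent to $\|(x,z)\|$. Let $\Psi_k(\vartheta)=\Phi_\vartheta(X_k)+C_1\Sigma_k^2$ with $C_1$ large. Using (14), $\delta'>\delta$ and $r\ge4\vartheta_*$, we obtain for all large $k$ and all $\vartheta\in[0,\vartheta_*]$
$$(1+2\vartheta\gamma_k)\Psi_{k+1}(\vartheta')\le\Psi_k(\vartheta)-c\gamma_k\hat R_k^2+C\gamma_k\nu_k^2\tag{15}$$
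with $\vartheta'=\vartheta$. By smoothness, (15) persists with a smaller $c$ whenever $|\vartheta'-\vartheta|\le c'\gamma_k$, for a small constant $c'$.

Given $n$, take $\vartheta_k=\vartheta_*$ for $k\le n$, and $\vartheta_{k+1}=\max(\vartheta_k-c'\gamma_k,0)$ afterwards. Define weights by $\omega_{k_0}=k_0$ and $\omega_{k+1}=(1+2\vartheta_k\gamma_k)\omega_k$. Since $2\vartheta_*\gamma_k=1/k$, we have $\omega_k=k$ for $k\le n$ and $\omega_k\le Cn$ afterwards. Multiply (15) by $\omega_k$ and sum, using $\liminf_k\Psi_k(\vartheta_k)\ge0$:
$$\sum_{k\le n}R_k^2\le C'+C\sum_k\min(1,n/k)\,\nu_k^2.$$
The last sum has expectation $\mathcal O(\log n)=\mathcal O(t_n)$. The argument after (13) completes the proof. ∎

### B. Other filters

Call a Borel map $\mathsf F:(\mathbb R^d)^N\to\mathbb R^d$ a *regular filter* if:

- $\mathsf F(tm)=t\,\mathsf F(m)$ for all $t>0$;
- $\mathsf F$ is continuous almost everywhere;
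- $\mathsf F(m)\to w$ as $m\to(w,\dots,w)$, for every $w$.

Examples are CE, the coordinate-wise median and trimmed mean, the geometric median, and Krum, whatever number of faults they are tuned for.

**Theorem 2.** Let $d=2$, $a=b=1$, $C_\alpha\ge2$ and $C_\beta>0$, and let the noise be Gaussian. Replace CE in Algorithm 1 by any regular filter. For every $B>1$ there are one faulty agent and smooth coercive costs for the other agents such that:

- all honest costs have the same minimizers, and $\|\nabla q^i\|\le B\|\nabla q\|$;
- $q$ has a nondegenerate strict saddle that is a trap.

The constant $L$ can be taken arbitrarily small.

*Proof.* For each $i\le N$, choose $w^i_+$ near $(1,\epsilon)$ and $w^i_-$ near $(1,-\epsilon)$. Consider the inputs
$$m^{(j)}=(w^1_+,\dots,w^j_+,w^{j+1}_-,\dots,w^N_-),\qquad0\le j\le N.$$
For almost every choice, all $m^{(j)}$ are continuity points of $\mathsf F$. If the neighborhoods are small enough, the second coordinate of $\mathsf F(m^{(0)})$ is negative and that of $\mathsf F(m^{(N)})$ is positive. As $\epsilon\to0$, all the $w^i_\pm$ and all the outputs tend to $(1,0)$.

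Hence $\mathsf F(m^{(j-1)})$ and $\mathsf F(m^{(j)})$ have different directions for some $j$. Let agent $j$ be faulty, and let $e$ be a unit vector strictly between these directions. Put $w^i=w^i_+$ for $i<j$ and $w^i=w^i_-$ for $i>j$.

Use orthonormal coordinates $(x_1,x_2)$ whose first axis is $e$. Choose symmetric matrices $E^i$ with $E^ie=w^i-e$ and $\|E^i\|=o(1)$ as $\epsilon\to0$. Let $\varphi$ be a smooth cutoff, supported in the unit disc and equal to one near $0$. Define
$$Q(x)=\tfrac12\|x\|^2+2\cos x_2,\qquad q^i(x)=\lambda\big(Q(x)+\tfrac12\varphi(x)\,x^TE^ix\big).$$

On the closed unit disc, $\|\nabla Q(x)\|\ge\|x\|/2$ and $Q>\min Q$. For small $\epsilon$, the $q^i$ therefore have the same minimizers as $Q$ and satisfy the bound with $B$. Also $\nabla^2q(0)=\lambda(\operatorname{diag}(1,-1)+o(1))$, so $0$ is a nondegenerate strict saddle.

Finally, $\nabla^2q^i(0)e=\lambda w^i$. By sending $\lambda\hat sw^j_-$ or $\lambda\hat sw^j_+$, the faulty agent obtains an output close to $\lambda\hat s\,\mathsf F(m^{(j-1)})$ or $\lambda\hat s\,\mathsf F(m^{(j)})$. These lie on opposite sides of the line through $e$. Thus (10) holds with $\lambda'=2\lambda$ and a small $\epsilon_0$. Lemma 5 applies for every $\lambda<\lambda_c/2$, and $L=\mathcal O(\lambda)$. ∎

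### C. Avoidance at the rate $\mathcal O(1/k)$

**Theorem 3.** Let $a=b=1$ and $L\mathcal TC_\beta\ge1$. There is $\kappa_0>0$, depending only on $B$ and $\delta$, such that Algorithm 2 with $0<\kappa\le\kappa_0$ has the following properties under every attack.

1. It applies $\mathcal O(\log k)$ perturbations up to round $k$, and almost surely it does not converge to a strict saddle.
2. If $q$ is coercive with isolated critical points, then $\bar x_k$ converges almost surely to a critical point with positive semidefinite Hessian.
3. Suppose that $0\le2\mu(q-q^\star)\le\|\nabla q\|^2$ on a Borel set $\mathcal U$, where $q^\star\in\mathbb R$, $0<\mu\le L$ and $\bar\delta\mu\mathcal TC_\beta>10$. Fix $l$, and let $\Omega_k$ be the event that the server's points in rounds $l,\dots,k$, before and after perturbation, lie in $\mathcal U$. Then
$$\mathbb E\big[(q(\bar x_k)-q^\star)\mathbf 1_{\Omega_k}\big]=\mathcal O(1/k).$$

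*Remark.* The noise need only satisfy Assumption 1, and the saddles may be degenerate. With $\mathcal U=\mathbb R^d$, part 3 gives the rate of [1] for $f/(N-f)<\mu/(2L)$, where [1] assumes $f/(N-f)\le\mu/(3L)$. With $\mathcal U$ a small ball, it gives the rate at a nondegenerate local minimizer.

*Proof.* By induction, $A_k\ge\sqrt{\alpha_k}$ always, and $A_k>\tau$ at the start of each round. The $j$th perturbation can therefore be applied to $\bar x_k$ only if $k\ge l_j:=\min\{k:\sqrt{\alpha_k}\le2^{-j}\}$. This gives the count in part 1.

We next show that $A_k$ controls the state. By (6), $\|g_k\|\le2(\|v_k\|+3D_k+3\nu_k)/\bar\delta$. Put $C_2=34B/\bar\delta$. Using $\|g_{k+1}\|\le\|g_k\|+\gamma_k\|v_k\|$, (5), (7) and $\alpha_k\ge(1+C_2)\gamma_k$, we get, before any perturbation,
$$\|g_{k+1}\|+D_{k+1}\le(1-\gamma_k)(\|g_k\|+D_k)+C_2\gamma_k(\|v_k\|+\nu_k).\tag{16}$$
A perturbation raises the left side by at most $2\|J\|$. Define $\bar\nu_{k_0}=\|g_{k_0}\|+D_{k_0}$ and $\bar\nu_{k+1}=(1-\gamma_k)\bar\nu_k+\gamma_k\nu_k$. Then, both before and after perturbation,
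$$\|g_k\|+D_k\le C_2(A_k+\bar\nu_k).\tag{17}$$
Since $\|v_k\|\le5R_k$ by (6), Step 3 also gives
$$A_{k+1}^2\le(1-\gamma_k)A_k^2+\gamma_k(50R_k^2+2\alpha_k).\tag{18}$$

Finally, $\sum_i\|n^i_{k,t}\|^2$ plus $\sigma^2$ times the sum of $\alpha_j^2$ over all remaining local steps is a nonnegative supermartingale. As $\sum_{j\ge l}\alpha_j^2\le C\alpha_l$, the maximal inequality gives
$$\mathbb P\Big(\sup_{k\ge l}\nu_k^2>K\alpha_l\Big)\le C/K.\tag{19}$$
The same bound holds conditionally when the splitting is restarted at $l$.

**Part 1.** Let $U$ be a ball from Lemma 2. Let $\mathcal E$ be the event that all server points from some fixed round onwards, before and after perturbation, lie in $U$. Countably many such balls cover the strict saddles, and the perturbations are almost surely summable. It therefore suffices to prove $\mathbb P(\mathcal E)=0$.

On $\mathcal E$ there are almost surely infinitely many perturbations. Otherwise (3) and (8) would give $\sum\gamma_kR_k^2<\infty$, and (18) would give $A_k\to0$ with $\tau$ fixed.

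Since $\gamma_k\ge1/k$, we have $\mathbb E\bar\nu_k\le C\sqrt{\alpha_k}$. Together with (19), this shows that the variables $2^j\sup_{k\ge l_j}(\bar\nu_k+\nu_k)$ are tight. Their lower limit is thus finite almost surely. By (17), almost surely on $\mathcal E$ there is an integer $K$ such that
$$\|g_l\|+\max_i\|y^i_{l,0}\|\le K\tau\tag{20}$$
holds just before infinitely many perturbations.

Fix $K$ and condition on such a moment, at a large round $l$. Let $x'$ be the current point and $\tau$ the current level. Put $\Lambda=K'\tau$ with $K'$ large. With a probability $p>0$ that does not depend on $l$, we have $\|J-\Lambda e\|\le\epsilon\Lambda/2$. In that case (9) holds and $A_l\ge\Lambda/2$.

Restart the splitting at $l$. Then $\|g_l\|+D_l\le CA_l$, so (16) gives $\|g_k\|\le C(A_k+\sup_{j\ge l}\nu_j)$ for $k\ge l$, with $C$ independent of $K'$. With conditional probability at least $1/2$, the conclusion of Lemma 2 holds and, by (19), $\sup_{j\ge l}\nu_j\le C\tau$. On that event, while the iterates remain in $U$,
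$$A_k\ge c\Lambda-C\tau>\tau.$$
So no new perturbation occurs, and $\|g_k\|$ grows until the iterates leave $U$.

The conditional probability of $\mathcal E$ at each such moment is thus at most $1-p/2$. By Lévy's zero–one law, it tends to one almost surely on $\mathcal E$. Hence $\mathbb P(\mathcal E)=0$.

**Parts 2 and 3.** In part 2, take $q^\star=\min q$. Let $c_2=c_0/100$ and
$$W_k=V_k-q^\star+c_2(A_k^2+\tau^2+\tau\bar\nu_k).$$
Use (8), (18), $\tau\le A_k$ and $\tau\nu_k\le(A_k^2+\nu_k^2)/2$. Before any perturbation, they give
$$W_{k+1}\le W_k-\gamma_k\Big[\frac{c_0}2R_k^2+\frac{c_2}4(A_k^2+\tau^2+\tau\bar\nu_k)\Big]+C\gamma_k(\nu_k^2+\alpha_k).$$

At a perturbation we have $A\le\tau$. By (17), $V+c_2A^2$ then rises by at most $C_3\kappa(1+\|\zeta\|^2)\tau(\tau+\bar\nu)$ for $\kappa\le1$, where $C_3$ depends only on $B$ and $\delta$. Halving $\tau$ lowers $W$ by at least $\frac{c_2}2\tau(\tau+\bar\nu)$. For $\kappa\le\kappa_0:=\min\{1,c_2/(4C_3)\}$, the perturbation does not increase $W$ in conditional expectation.

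In part 2, the Robbins–Siegmund theorem now shows that $W_k$ is bounded and $\sum\gamma_kR_k^2<\infty$ almost surely. The Cauchy–Schwarz inequality and the summability of the perturbations give $A_k\to0$ and $\bar\nu_k\to0$. Hence $g_k\to0$ by (17), and $\|\bar x_{k+1}-\bar x_k\|\le A_{k+1}\to0$. The limit points of the bounded sequence $\bar x_k$ form a connected set of critical points, so there is only one. By part 1, it is not a strict saddle.

In part 3, $V_k-q^\star\le R_k^2/(2\mu)$ on $\Omega_k$, so the bracket above is at least $c_0\mu W_k$. Our upper bound for $W$ after a perturbation is nonnegative whenever the unperturbed point lies in $\mathcal U$. We may therefore drop the condition on the perturbed point when averaging over $\zeta$. This gives
$$\mathbb E[W_{k+1}\mathbf 1_{\Omega_{k+1}}]\le\Big(1-\frac{c_0\mu\mathcal TC_\beta}k\Big)\mathbb E[W_k\mathbf 1_{\Omega_k}]+\frac C{k^2}.$$
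Since $c_0\mu\mathcal TC_\beta>1$, induction yields the bound $\mathcal O(1/k)$. ∎

## V. Conclusion

Under Byzantine attack, the step sizes of two-time-scale local SGD determine which critical points it can converge to. Separated time scales make every critical point a trap. Steps of order $1/k$ create traps at saddles with a weakly stable direction, and under heterogeneity no regular filter prevents this. Logarithmically many perturbations remove all strict saddle traps and preserve the rate.

We have not settled the case of equality in (1), or found the exact threshold for heterogeneous costs. Our avoidance results are asymptotic and give no useful bound on escape times.

## Appendix: Proofs of Lemmas 1–5

### Proof of Lemma 1

We omit the index $k$. No retained message is longer than the longest honest one, and at most $f$ honest messages are replaced. Thus $\|v\|\le Y$ and
$$\Big\|v-\frac1h\sum_{i\in\mathcal H}m^i\Big\|\le\frac{2f}h\max_{i\in\mathcal H}\|m^i\|.\tag{21}$$

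By (4), $\|y^i_{k,t}-\nabla q^i(\bar x_k)\|\le D+\nu+\gamma Y$. Since $\gamma\le1/2$, this gives (5). With (21), it also gives
$$\|v-g\|\le\delta\|g\|+2(D+\nu+\gamma Y),$$
and (6) follows from (5) and $\gamma\le\bar\delta/(10^3B^2)$. Inequality (7) follows from (4) with $t=\mathcal T$ and $\|\bar x_{k+1}-\bar x_k\|\le\gamma Y$.

By convexity, (7) gives $D_{k+1}^2\le(1-\alpha)D^2+4\gamma^2Y^2/\alpha$. Hence, by (2) and (5),
$$\frac{D_{k+1}^2-D^2}{4B^2}\le-\frac{250}{\bar\delta}\gamma D^2+0.016\,\bar\delta\gamma R^2.$$
For any matrix $G$ with $\|G\|\le1+\bar\delta/4$, (6) and Young's inequality give
$$|g^TG(v-g)|\le\Big(1-\frac{\bar\delta}8\Big)\|g\|^2+\frac{64}{\bar\delta}(D^2+\nu^2).$$
Combining the two bounds,
$$\gamma\|g\|^2-\gamma|g^TG(v-g)|-\frac{D_{k+1}^2-D^2}{4B^2}\ge0.109\,\bar\delta\gamma R^2-C\gamma\nu^2.\tag{22}$$
Finally, $q(\bar x_{k+1})\le q(\bar x_k)-\gamma g^Tv+\frac12\gamma^2Y^2$, and $\frac12\gamma^2Y^2\le0.008\,\bar\delta\gamma R^2$. Taking $G=I$ in (22) proves (8). ∎

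### Proof of Lemma 2

Let $H=\nabla^2q(x^\dagger)$, and let $e$ be a unit vector with $He=-\lambda e$, where $0<\lambda\le1$. Choose $\eta\in(0,\lambda)$ so small that $P=-(H+\eta I)^{-1}$ exists and $\|PH\|\le1+\bar\delta/4$. Note that $-PH=I+\eta P$.

Choose $U$ so that $\|\nabla^2q-H\|\le\epsilon$ on $U$, with $\epsilon$ small. Start the splitting at $l$ and define
$$\chi_k=\tfrac12g_k^TPg_k-\frac{D_k^2}{4B^2}.$$
For a step inside $U$, we have $g_{k+1}=g_k-\gamma_k(H+E_k)v_k$ with $\|E_k\|\le\epsilon$. The increment of $\frac12g^TPg$ is therefore at least
$$\gamma_k\big(\|g_k\|^2+\eta g_k^TPg_k-|g_k^TPH(v_k-g_k)|\big)-C(\epsilon+\gamma_k)\gamma_kR_k^2.$$
For small $\epsilon$ and large $k$, (22) with $G=PH$ gives
$$\chi_{k+1}\ge(1+2\eta\gamma_k)\chi_k-C\gamma_k\nu_k^2.$$

By (9), $g_l=-\lambda\Lambda e+\mathcal O(\epsilon\Lambda)$ and $D_l\le B\|g_l\|+\epsilon\Lambda$. Since $Pe=e/(\lambda-\eta)$,
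$$\chi_l\ge\Big(\frac\lambda2-\frac{\lambda^2}4-C\epsilon\Big)\Lambda^2\ge\frac\lambda8\Lambda^2.$$

Let $\pi_k=\prod_{j=l}^{k-1}(1+2\eta\gamma_j)$, so that $\sum_{j\ge l}\gamma_j/\pi_{j+1}\le1/(2\eta)$. By (3) and Markov's inequality, $\sum_{j\ge l}\gamma_j\nu_j^2/\pi_{j+1}\le C\alpha_l$ with conditional probability at least $3/4$. For $M$ large, this implies $\chi_k\ge\lambda\Lambda^2\pi_k/16$ for the rounds in question. The claim follows from $\|g_k\|^2\ge2\chi_k/\|P\|$. ∎

### Proof of Lemma 3

Each vector $(y^i_{k,t+1})_i$ has a nondegenerate conditional Gaussian law. The point $\bar x_{l-1}$ is determined before $y^i_{l-1,0}=y^i_{l-2,\mathcal T}$ is drawn. Given a target $x$, with positive probability all $y^i_{l-1,t}$ with $t<\mathcal T$ are as close as we wish to $(\bar x_{l-1}-x)/\gamma_{l-1}$. Then so is $v_{l-1}$, and $\bar x_l$ is close to $x$. The last draw places the $y^i_{l,0}$ near any prescribed values with positive probability. ∎

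### Proof of Lemma 4

Take $U,e,\epsilon,M$ from Lemma 2 and fix $K$. Suppose that at a large round $k$,
$$\bar x_k\in U,\qquad\|g_k\|+\max_i\|y^i_{k,0}\|\le K\sqrt{\gamma_k}.\tag{23}$$
We show that the iterates then leave $U$ with conditional probability at least some $p(K)>0$. By Lévy's zero–one law, (23) then holds only finitely often on $\{\bar x_k\to x^\dagger\}$, almost surely. Since $K$ is arbitrary, (5) gives the lemma.

The idea is to tilt the noise so that it imitates a quadratic cost. For constants $S$ and $K'\ge K$ to be chosen, put
$$\Lambda=K'\sqrt{\gamma_k},\qquad\tilde q(x)=\tfrac12\|x-\bar x_k-\Lambda e\|^2.$$
Let $l$ be the first round with $\sum_{j=k}^{l-1}\gamma_j\ge S$. For $k\le j<l$, define
$$\theta^i_{j,t}=\nabla\tilde q(x^i_{j,t})-\nabla q^i(x^i_{j,t})$$
if all honest $x^i_{j,t}$ lie within $4\Lambda$ of $\bar x_k$, and $\theta^i_{j,t}=0$ otherwise. Then $\|\theta_{j,t}\|\le C\Lambda$.

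At each local step, with expectations conditional on the past, put $\xi'=\xi\mathbf 1_{\{\|\xi\|\le C_4\}}$. For a large constant $C_4$, the fourth-moment bound gives $G:=\mathbb E[\xi\xi'^T]\succeq\frac12\sigma_0^2I$. The vector $\psi=G^{-1}(\xi'-\mathbb E\xi')$ is bounded and centered, and $\mathbb E[\xi\psi^T]=I$.

Define $\mathbb Q$ by the density $Z=\prod_{j,t}(1+\theta_{j,t}^T\psi_{j,t})$, whose factors lie in $[\frac12,\frac32]$ for large $k$. Under $\mathbb Q$, the errors $\tilde\xi=\xi-\theta$ are martingale differences with second moments at most $2\sigma^2$. Since $(l-k)\gamma_k$ is bounded,
$$\mathbb E[Z^2\mid\mathcal P_k]\le(1+C\Lambda^2)^{\mathcal T(l-k)}\le C(S,K').\tag{24}$$

Consider an auxiliary run from the same state, with common cost $\tilde q$, errors $\tilde\xi$ and the same faulty messages. Mark its quantities with tildes, and start its splitting at $k$. By (3), there is a constant $C_S$, independent of $K'$, such that the event
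$$\mathcal G=\Big\{\sum_{j=k}^{l-1}\gamma_j\tilde\nu_j^2+\max_i\|\tilde n^i_{l,0}\|^2\le C_S\gamma_k\Big\}$$
has $\mathbb Q$-probability at least $1/2$. We have $\tilde V_k\le2\Lambda^2$ and $\tilde V_j\le\tilde R_j^2/2$. On $\mathcal G$, (8) therefore gives
$$\tilde V_j\le2\Lambda^2\exp\Big(-2c_0\sum_{j'=k}^{j-1}\gamma_{j'}\Big)+CC_S\gamma_k,\qquad k\le j\le l,$$
and (5) gives $\gamma_j\tilde Y_j=o(\Lambda)$.

Choose $S$ large and then $K'$ large. On $\mathcal G$, all auxiliary local iterates stay within $4\Lambda$ of $\bar x_k$. By induction over the local steps, the auxiliary run then coincides with the actual one. At round $l$ it satisfies (9) with $x'=\bar x_k$. Also $\Lambda\ge M\sqrt{\alpha_l}$, because $a=b$.

By the Cauchy–Schwarz inequality and (24), $\mathbb P(\mathcal G\mid\mathcal P_k)\ge1/(4C(S,K'))$. Lemma 2 now gives the required probability of leaving $U$. ∎

### Proof of Lemma 5

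Let $x^\dagger=0$. Choose $\vartheta<\vartheta_*$ with $\lambda'<\vartheta(1-\vartheta/r)$, and put $Z=\vartheta/\lambda'>1$. Fix $\epsilon>0$ with $6\epsilon\le\epsilon_0$ and $2\epsilon\vartheta\le\epsilon_0$. Choose $s_0>0$ so that $\|\nabla q^i(se)-sH^ie\|\le\epsilon s/2$ for $0<s\le s_0$.

Start the splitting at a large round $l$. Write $\bar x_k=s_ke+u_k$ with $u_k\perp e$, and define
$$\hat s_l=s_l,\qquad\hat s_{k+1}=(1-\bar\alpha_k)\hat s_k+\bar\alpha_ks_k,\qquad\Delta_k=\max_i\|z^i_{k,0}-\hat s_kH^ie\|.$$
We maintain the inequalities
$$0<s_k\le\hat s_k\le Zs_k,\qquad\|u_k\|\le\epsilon s_k,\qquad\Delta_k\le4\epsilon s_k.\tag{25}$$
By Lemma 3, with positive probability they hold at $k=l$ with $s_0/2<s_l<s_0$. With conditional probability tending to one as $l\to\infty$, we also have $\nu_k\le k^{-1/2}\log k$ for all $k\ge l$. On these events we prove by induction that (25) persists and that
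$$(1-\vartheta\gamma_k)s_k\le s_{k+1}\le(1-\epsilon_0\gamma_k)s_k.\tag{26}$$

The earlier instances of (26) give $s_k\ge\frac14s_0(l/k)^{\vartheta\mathcal TC_\beta}$. Since $\vartheta\mathcal TC_\beta<1/2$, we have $\nu_k\le\epsilon s_k$ when $l$ is large. By (4) and (25), $Y_k\le Cs_k$. Consequently,
$$\|\nabla q^i(x^i_{k,t})-s_kH^ie\|\le2\epsilon s_k,\qquad\|m^i_k-\hat s_kH^ie\|\le\Delta_k+\nu_k+C\bar\alpha_ks_k\le6\epsilon\hat s_k.$$
The faulty agents apply (10) with $u=u_k/\|u_k\|$, or with any $u$ if $u_k=0$. This gives (26).

It remains to verify (25) at $k+1$. First, $\hat s_{k+1}\ge s_k\ge s_{k+1}$. Since $r(1-1/Z)>\vartheta$,
$$\hat s_{k+1}\le\big(Z-\bar\alpha_k(Z-1)\big)s_k\le Z(1-\vartheta\gamma_k)s_k\le Zs_{k+1}.$$
Second, since $\bar\alpha_k\ge2\vartheta\gamma_k$,
$$\Delta_{k+1}\le(1-\bar\alpha_k)\Delta_k+2\epsilon\bar\alpha_ks_k\le4\epsilon(1-\bar\alpha_k/2)s_k\le4\epsilon s_{k+1}.$$
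Third, if $\|u_k\|\le\epsilon s_k/2$, a step of length $\mathcal O(\gamma_ks_k)$ preserves the bound on $u$. Otherwise, (10) gives
$$\|u_{k+1}\|\le\|u_k\|-\epsilon_0\gamma_ks_k+C\gamma_k^2s_k\le\epsilon(1-\vartheta\gamma_k)s_k\le\epsilon s_{k+1}.$$

This closes the induction. Since $\sum\gamma_k=\infty$, (25) and (26) give $\bar x_k\to0$. ∎
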